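\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prot}{{\tt p}_{\rm rot}}
\newcommand{\pJ}{{\tt p}_J}
\newcommand{\pflip}{{\tt p}_{\rm flip}}
\newcommand{\tobs}{t_{\rm obs}}

\title{Exact nonparametric RV tests for weighted aggregates\\ by balanced contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The objects compared by the RV coefficient are often aggregates, whose profiles average unequal numbers of individuals. Such objects are not exchangeable. The rotation test proposed for them is valid for Gaussian individuals, but can otherwise reject a true null hypothesis with probability tending to one. We show that a nontrivial test of independence with exactly the same size under all null distributions exists if and only if two disjoint nonempty groups of objects contain the same number of individuals.

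For $n$ objects made of $N$ exchangeable individuals, we construct a randomized $p$-value that is exactly uniform under the null hypothesis, for every $n$ and without moment assumptions. If $\log N=o(n^{1/3})$, it is asymptotically equal to the rotation $p$-value for i.i.d.\ Gaussian individuals, uniformly over dimensions, covariances and alternatives. The same holds under a dimension-free eighth-moment condition when almost all objects are large. For Gaussian laws with fixed nonsingular marginal covariances and objects of comparable sizes, a sign-flip test achieves this equivalence for $\log N=o(n)$, and $o(n)$ cannot be replaced by $O(n)$.
\end{abstract}

\section{Introduction}
The RV coefficient \citep{escoufier,robert} compares two multivariate descriptions of the same $n$ objects. For exchangeable objects, its significance is assessed by permuting them \citep{kazi,josse}, and the level of the test then holds for every distribution. This guarantee is lost for {\em aggregates} of unequal sizes: the mean profile of a village and that of a city have different laws, even if their inhabitants come from one population.

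\citet{bavaud} therefore replaced the permutations by Haar rotations, and computed the first four moments of the weighted RV coefficient under them. That work aims at a nonparametric test for weighted objects, and leaves the relation with the Gaussian model open. Rotation tests are valid for Gaussian data \citep{langsrud}, but their size on aggregates can tend to one (section \ref{secrot}). The underlying question thus remains: do aggregates admit a test with the finite-sample guarantee of a permutation test and the power of the rotation test?

The answer, stated in section \ref{secmain}, depends on the arithmetic of the weights. Two groups of objects containing the same number of individuals can be exchanged, and we call their difference a {\em balanced contrast}. Theorem \ref{thclass} shows that such exchanges are the only source of exact tests. Without a balanced contrast, a test of constant size ignores the data. Theorem \ref{thmain} and corollary \ref{cor} show that, if the total number $N$ of individuals satisfies $\log N=o(n^{1/3})$, there are enough balanced contrasts to reproduce the rotation test. They yield a randomized $p$-value, exactly uniform under the null hypothesis, which merges with the rotation $p$-value under all Gaussian laws in all dimensions, and under moment and size conditions beyond them. The sizes may all be different. For fixed nonsingular Gaussian marginals and comparable sizes, theorem \ref{thflip} reaches the optimal range $\log N=o(n)$ with a sign-flip test.

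For equal sizes, theorem \ref{thclass} reduces to the classical fact that distribution-free tests are permutation tests \citep{lehmann}. Related characterizations are due to \citet{hoeffding} under moment constraints, and to \citet{dutz} for group actions on i.i.d.\ samples. Weighted objects were earlier treated by permuting spectral modes \citep{bavaud13}, and approximate symmetries give asymptotically valid tests \citep{canay}. The closest exact construction we know is that of \citet{lei}, who find cyclically exchangeable linear statistics in a regression model where all individuals are observed. Our proof of theorem \ref{thmain} runs Lindeberg's replacement argument as a martingale tracking a Gaussian probability. This device comes from \citet{shafer}; for its relatives in testing, see \citet{koning} and \citet{martinez}. What is new here is the source of the exactly centered increments, the proof that they lose asymptotically nothing, and the converse.

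\section{Aggregates in a weighted setting}
\subsection{Individuals, objects and kernels}
Individual $a\in\{1,\dots,N\}$ carries features $\xi_a\in\R^p$ and $\eta_a\in\R^q$. The individuals are partitioned into $n$ objects of known sizes $N_i\ge1$ and weights $f_i=N_i/N$. One observes only the {\em profiles} $x_i$ and $y_i$, the means of the features in object $i$. The standard kernel $K_X$ has entries $\sqrt{f_if_j}\ip{x_i-\bar x}{x_j-\bar x}$, where $\bar x=\sum_if_ix_i$, and $K_Y$ is defined likewise. Put $e=(\sqrt{f_i})_i$ and $K_0=I-ee^\top$. Then
\[
{\tt CV}=\Tr(K_XK_Y),\qquad {\tt RV}=\frac{{\tt CV}}{|K_X|\,|K_Y|}.
\]
Throughout, $|\cdot|$ and $\ip\cdot\cdot$ are the Euclidean or Frobenius norm and scalar product, and $\|\cdot\|_r$ is the $L^r$ norm. The null hypothesis is
\[
H_0:\quad \xi_1,\dots,\xi_N\text{ are exchangeable given }Y=(y_1,\dots,y_n).
\]
It holds in particular for i.i.d.\ individuals with $\xi$ independent of $\eta$. A test $\varphi\in[0,1]$ is {\em exact} of size $\alpha$ if $\E\varphi=\alpha$ under every law in $H_0$.

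Power will be studied for i.i.d.\ individuals with nonzero covariances $\Sigma_X,\Sigma_Y$ and arbitrary cross-covariance $\Sigma_{XY}$. We call their law {\em $\kappa$-regular} if $(\xi,\eta)$ is an affine image of a centered vector $\zeta$ with identity covariance such that
\begin{equation}\label{reg}
\|\zeta^\top S\zeta-\Tr S\|_4\le\kappa\,|S|\qquad\text{for all matrices }S.
\end{equation}
All Gaussian laws are $3$-regular, since the fourth moment in (\ref{reg}) is then at most $60|S|^4$. Any fixed law with eight moments is $\kappa$-regular for some $\kappa$.

\subsection{The rotation test}\label{secrot}
Let $T$ be Haar distributed among the orthogonal matrices fixing $e$. Invariant orthogonal integration leads to the $p$-value
\[
\prot=\PP_T\{\Tr(TK_XT^\top K_Y)\ge{\tt CV}\}.
\]
It is valid if the $\xi_a$ are i.i.d.\ Gaussian and independent of $Y$, because $TK_XT^\top$ then has the law of $K_X$.

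It is not valid under all of $H_0$. Take $N_1=N_2=n^4$, all other sizes equal to one, and independent Bernoulli features of parameter $n^{-2}$. With probability tending to one, all small objects have profile zero. The vector $(\sqrt{N_i}(x_i-\bar x))_i$ has component $n^2(x_1-x_2)/\sqrt2$ along $(1,-1,0,\dots,0)/\sqrt2$, and $n$ times this component is asymptotically standard normal. The orthogonal remainder has squared norm at most $n((x_1+x_2)/2)^2=O_P(n^{-3})$. The same holds for $y$, so ${\tt RV}\to1$. The Haar mean of ${\tt RV}$ is $1/(n-1)$ for univariate data, whence $\prot\to0$ in probability.

\section{Exact testing by balanced contrasts}
\subsection{Main results and significance testing}\label{secmain}
A {\em balanced contrast} is a vector $z\in\{-1,0,1\}^n$ with $\sum_iz_iN_i=0$. Write $x(z)=\sum_iz_iN_ix_i$, and similarly $y(z)$. For a set $A$ of objects, write $N(A)=\sum_{i\in A}N_i$ and $x(A)=\sum_{i\in A}N_ix_i$.

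\begin{theorem}[Main result]\label{thmain}
For each integer $J\ge2$, the randomized $p$-value $\pJ$ of section \ref{seccon}, computed from the sizes and profiles alone, has the following properties.

{\rm(a)} Under $H_0$, it is exactly uniform on $[0,1]$, for all $n$ and all sizes.

{\rm(b)} Let $n\to\infty$ with $\log N=o(n^{1/3})$. Let the individuals be i.i.d.\ with a $\kappa$-regular law. The law and the dimensions $p,q$ may vary arbitrarily with $n$, while $\kappa$ is fixed. Assume one of the following:
\begin{itemize}
\item[\rm(i)] for each $n$, the law is Gaussian, or $\xi$ and $\eta$ are independent;
\item[\rm(ii)] $n^{-1}\sum_i1/N_i\to0$.
\end{itemize}
Then, with $c$ depending only on $\kappa$,
\begin{equation}\label{main}
\limsup_{n\to\infty}\ \E|\pJ-\prot|\le c/\sqrt J.
\end{equation}
\end{theorem}

Condition (ii) holds, for instance, whenever the sizes are pairwise distinct.

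\begin{corollary}[No loss of power]\label{cor}
If $\log N=o(n^{1/3})$, there is a sequence $J_n$, depending only on the sequence of sizes, such that under the hypotheses of theorem \ref{thmain}{\rm(b)}, for every $\kappa$ and every $\alpha\in(0,1)$,
\[
\E|{\tt p}_{J_n}-\prot|\to0,\qquad
\PP\bigl(\mathbf 1\{{\tt p}_{J_n}\le\alpha\}\ne\mathbf 1\{\prot\le\alpha\}\bigr)\to0.
\]
\end{corollary}

As the sequence of laws is arbitrary, these limits are uniform over the admissible laws with a given $\kappa$. Randomization can be avoided at a small price. Let $\varphi=\PP({\tt p}_{J_n}\le\alpha\mid\text{data})$, and reject when $\varphi\ge1-\epsilon$, for a fixed $\epsilon\in(0,1)$. By Markov's inequality the level is at most $\alpha/(1-\epsilon)$ under $H_0$, and the decision still agrees asymptotically with that of the rotation test.

For the converse, call {\em exchange} any function
\[
g\bigl(x(A_1),\dots,x(A_k)\bigr)-g\bigl(x(B_1),\dots,x(B_k)\bigr),
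\]
where $g$ is bounded and measurable, and $(A_j)$, $(B_j)$ are ordered partitions of the objects with $N(A_j)=N(B_j)$ for all $j$.

\begin{theorem}[Structure of exact tests]\label{thclass}
{\rm(a)} A bounded measurable function of $(x_1,\dots,x_n)$ has mean zero whenever the $\xi_a$ are i.i.d.\ with a density if and only if it is almost everywhere a finite sum of exchanges.

{\rm(b)} Let $0<\alpha<1$. An exact test of size $\alpha$ that is not almost everywhere constant exists if and only if there is a nonzero balanced contrast. If there is none, size $\alpha$ for all i.i.d.\ individuals with independent, absolutely continuous features already forces $\varphi=\alpha$ almost everywhere.
\end{theorem}

By the pigeonhole principle, a nonzero balanced contrast exists when $N+1<2^n$. There is none for
\begin{equation}\label{bad}
N_i=2^n+2^{i-1},\qquad i=1,\dots,n,
\end{equation}
since $N(A)$ modulo $2^n$ determines $A$. Under (\ref{bad}), every exact test has power $\alpha$ against every absolutely continuous alternative, although the sizes differ by a factor less than two.

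\begin{theorem}[Fixed dimension]\label{thflip}
The sign-flip $p$-value $\pflip$ of section \ref{secflip}, with ties broken at random, is exactly uniform under $H_0$. Let the individuals be i.i.d.\ Gaussian, with $\Sigma_X,\Sigma_Y$ fixed and nonsingular, and $\Sigma_{XY}$ depending arbitrarily on $n$. Then $\pflip-\prot\to0$ in probability, provided that
\begin{equation}\label{flipcond}
\log N\,\cdot\,\log\bigl(2\max_iN_i/\min_iN_i\bigr)=o(n).
\end{equation}
\end{theorem}

For sizes of bounded ratio, (\ref{flipcond}) reads $\log N=o(n)$. Example (\ref{bad}) shows that no exact procedure works in the whole range $\log N=O(n)$.

\subsection{Balanced contrasts}
\begin{lemma}\label{lsym}
Let $z$ be balanced. Under $H_0$, given $Y$, the joint law of $x(z)$ and of the profiles $x_i$ with $z_i=0$ is unchanged when $x(z)$ is replaced by $-x(z)$.
\end{lemma}
\begin{proof}
Swap the individuals of the objects with $z_i=1$ with the equally numerous individuals of the objects with $z_i=-1$.
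\end{proof}

The next lemma says that balanced contrasts are nearly isotropic in any set of many more than $\log N$ objects. Its entropy step is that of \citet{imr}.

\begin{lemma}\label{lframe}
On any set of objects there is a random balanced contrast $z$, whose law depends only on the sizes, such that on this set
\[
2\,\E zz^\top=I-D,\qquad 0\le D\le I,\qquad \Tr D\le2\log(N+1).
\]
\end{lemma}
\begin{proof}
Draw independent uniform signs $\varepsilon_i$, and put $s=\sum_i\varepsilon_iN_i$. Let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given $s$. Then $z=(\varepsilon-\varepsilon')/2$ is balanced. With $u=\E(\varepsilon\mid s)$, we get $2\E zz^\top=I-D$, where $D=\E uu^\top\le\E\varepsilon\varepsilon^\top=I$. By Pinsker's inequality, the mutual information of $\varepsilon_i$ and $s$ is at least $\E u_i^2/2$. The signs being independent, these informations add up to at most the entropy of $s$. Finally, $s$ takes at most $N+1$ values.
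\end{proof}

\subsection{Classifying the exact tests}
\begin{proof}[Proof of theorem \ref{thclass}]
(a) Exchanges have mean zero by exchangeability. Conversely, let $\psi$ have mean zero for all densities, and view it as a function on $(\R^p)^N$. Apply the hypothesis to all mixtures of $N$ given densities, and take the coefficient of the product of the mixing weights. This shows that the symmetrization of $\psi$ over the $N!$ permutations integrates to zero against every product density, hence vanishes a.e.

For a partition $\mathcal P$ of the individuals, let $E_{\mathcal P}\subset(\R^p)^N$ be the subspace where all block totals vanish. An element of $L^\infty$ is a function of these totals if and only if it is invariant under translations in $E_{\mathcal P}$. The orthogonal complement of $E_{\mathcal P}$ consists of the arrays constant on blocks. Therefore
\begin{equation}\label{join}
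E_{\mathcal A}+E_{\mathcal P}=E_{\mathcal A\vee\mathcal P},
\end{equation}
where $\mathcal A\vee\mathcal P$ is the finest common coarsening.

Suppose that, modulo exchanges, $\psi$ is a finite sum of bounded terms, each a function of the block totals of a partition of the {\em objects}. Initially there is a single term. The {\em type} of a term is the multiset of the numbers of individuals in its blocks. Choose a type with the largest number $k$ of blocks. Modulo exchanges, all terms of this type can be moved to one partition $\mathcal A$, and their sum $G$ can be symmetrized over blocks of equal size. Every permutation of the individuals preserving the unordered partition $\mathcal A$ then fixes $G$. The vanishing of the full symmetrization thus reads
\[
G=\sum_{\mathcal P}G_{\mathcal P}\quad\text{a.e.},
\]
where $\mathcal P$ runs over partitions of the individuals with at most $k$ blocks, $\mathcal P\ne\mathcal A$, and $G_{\mathcal P}$ is bounded and $E_{\mathcal P}$-invariant.

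Average this identity over translations in the ball of radius $r$ of $E_{\mathcal A}$, and take weak-$*$ limits along a sequence $r\to\infty$. The left side is unchanged. The limit of each $G_{\mathcal P}$ remains $E_{\mathcal P}$-invariant. It is also $E_{\mathcal A}$-invariant, since a fixed translation changes a vanishing fraction of a large ball. By (\ref{join}) it is a function of the totals of $\mathcal A\vee\mathcal P$, which is a partition of the objects. Since $\mathcal P$ cannot refine $\mathcal A$, this partition has fewer than $k$ blocks.

We have replaced the chosen type by types with fewer blocks. For $k=1$ the sum is empty and $G=0$. There are finitely many types, so repetition removes all terms.

(b) If $z\neq0$ is balanced, then $\alpha+\min(\alpha,1-\alpha)\operatorname{sign}(x(z)_1\,y(z)_1)$ is nonconstant, and exact by lemma \ref{lsym}. Otherwise $N(A)=N(B)$ implies $A=B$, and all exchanges vanish. Let $\varphi$ have size $\alpha$ in the submodel of the statement. By (a), $\E\varphi(x,Y)=\alpha$ for almost all $x$, whatever the density of $\eta$. For integrable $w$, the bounded function $y\mapsto\int(\varphi(x,y)-\alpha)w(x)\,dx$ thus has mean zero for every density of $\eta$. It vanishes a.e.\ by (a) again. Hence $\varphi=\alpha$ a.e.
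\end{proof}

\subsection{Constructing the exact $p$-value}\label{seccon}
We build a random probability vector $\pi$ on $\{0,\dots,J\}$, draw $j$ according to $\pi$ and an independent uniform $U\in[0,1]$, and set
\begin{equation}\label{pdef}
\pJ=(j+U)/(J+1).
\end{equation}
The vector $\pi$ starts from the uniform vector $\pi_0$, and moves by steps that are exactly centered under $H_0$.

\paragraph{Batches.} Let $L=\lceil n^{1/6}(\log N)^{1/2}\rceil+4$ and $M=\lfloor n/L\rfloor$. If $M<2$, take $\pi=\pi_0$. Otherwise, sort the objects by size, and cut them into $M$ consecutive batches of $L$ to $2L$ objects. The first four objects of a batch are its {\em pilots}, and the others form its {\em core}. Let $N_m^*$ be the largest size in core $m$. Let $R_m$ be the $n\times n$ diagonal matrix with entries $\sqrt{N_i/N_m^*}$ on this core, and zero elsewhere. With $\E_z$ the average over the contrast of lemma \ref{lframe} on core $m$, put
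\[
v_m(z)=\frac{2\,x(z)y(z)^\top}{N_m^*\sqrt n},\qquad V_m=\E_zv_m(z),\qquad C_m=2\,\E_zR_mzz^\top R_m,\qquad\tau_m=\frac{|C_m|^2}n.
\]
If $i,j,k,l$ are the pilots of batch $m$, put
\[
V_m'=\sqrt{\tau_m}\,\frac{(x_i-x_j)(y_k-y_l)^\top}{\sqrt{(1/N_i+1/N_j)(1/N_k+1/N_l)}}.
\]
Let $\hat\sigma^2=\sum_{l\ne m}\ip{V_l'}{V_m'}^2$. If $\hat\sigma=0$, take $\pi=\pi_0$.

\paragraph{Hybrid statistics.} Let $g_0,\dots,g_M$ be auxiliary independent standard normal variables. The symbols $\E_g$ and $\PP_g$ integrate over them, the data being fixed. With $Q(u_1,\dots,u_M)=\sum_{l\ne m}\ip{u_l}{u_m}$, define
\begin{align*}
t_m&=Q(V_1,\dots,V_m,0,\dots,0),\\
Q_m&=Q(V_1,\dots,V_m,g_{m+1}V'_{m+1},\dots,g_MV'_M),\\
a_m&=2\sum_{l<m}V_l+2\sum_{l>m}g_lV_l'.
\end{align*}
Let $Q_m^\circ$ be $Q_m$ with its $m$-th argument set to zero, so that
\begin{equation}\label{hybrid}
Q_m=Q_m^\circ+\ip{V_m}{a_m},\qquad Q_{m-1}=Q_m^\circ+g_m\ip{V_m'}{a_m}.
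\end{equation}
Let $b(u)$ be the vector of binomial probabilities $\binom Jju^j(1-u)^{J-j}$, and put
\[
\hat F(s)=\PP_g\{Q_0+\hat\sigma g_0/J\ge s\},\qquad
h(s)=\Bigl(1-\frac1J\Bigr)\E_g\,b\bigl(\hat F(s+\hat\sigma g_0/J)\bigr)+\frac{\pi_0}J.
\]
The function $h$ is smooth with bounded derivatives. Its values are probability vectors with entries at least $2\delta$, where $\delta=1/(2J(J+1))$. Under $\PP_g$ the variable $\hat F(Q_0+\hat\sigma g_0/J)$ is uniform, and $\int_0^1b(u)\,du=\pi_0$. Hence
\begin{equation}\label{start}
\E_gh(Q_0)=\pi_0.
\end{equation}

\paragraph{Updating.} Define $\Lambda_mv=\E_g[h'(Q_m^\circ)\ip v{a_m}]$ and $\clip(w)=w\min(1,\delta/|w|)$, and let
\begin{equation}\label{update}
\pi_m=\pi_{m-1}+\E_z\clip\bigl(\Lambda_mv_m(z)\bigr).
\end{equation}
Take $\pi=\pi_m$ at the first $m$ such that $m=M$, or $t_m>J\hat\sigma$, or some entry of $\pi_m$ is below $\delta$. Each step has sum zero and norm at most $\delta$, so $\pi$ is a probability vector.

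\begin{proof}[Proof of theorem \ref{thmain}(a)]
The map $\Lambda_m$, and the event that step $m$ is performed, do not depend on the $x$-profiles of core $m$. For each $z$, the vector $\clip(\Lambda_mv_m(z))$ is a bounded odd function of $x(z)$. By lemma \ref{lsym}, every step contributes zero to $\E\pi$. Thus $\E\pi=\pi_0$, and (\ref{pdef}) is uniform.
\end{proof}

\subsection{The common reference law}
We now assume the hypotheses of theorem \ref{thmain}(b). Constants $c$ depend only on $\kappa$, and constants $c_J$ only on $\kappa$ and $J$. We have $\log N=o(L)$ and $L^3=o(n)$. Let $I_m$ be the coordinate projector of batch $m$, and $C=\sum_mC_m$. Lemma \ref{lframe} gives $0\le C_m\le I_m$. Using $1-N_i/N_m^*\le\log(N_m^*/N_i)$ and telescoping over the sorted batches,
\begin{equation}\label{deficit}
\Tr(I-C)\le4M+2M\log(N+1)+2L\log N=o(n).
\end{equation}
Consequently $\sum_m\tau_m\le1$, $\sum_m\tau_m\to1$ and $\max_m\tau_m\to0$.

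The $p$-values are unchanged by translating or rescaling $\xi$ or $\eta$. We may therefore take the features centered, with $|\Sigma_X|=|\Sigma_Y|=1$. Put $\mu=\Sigma_{XY}$ and $\rho=|\mu|^2\le1$, the population RV coefficient. Let $\Gamma$ be the operator $a\mapsto\Sigma_Xa\Sigma_Y$ on $\R^{p\times q}$, so that $|\Gamma|=1$. Let $Z$ and $W$ have rows $Z_i=\sqrt{N_i}x_i$ and $W_i=\sqrt{N_i}y_i$. For an $n\times n$ matrix $P$, define
\[
V(P)=\frac{Z^\top PW}{\sqrt n},\qquad \bar V(P)=V(P)-\frac{\Tr P}{\sqrt n}\mu,\qquad \nu(P)=\frac{|P|+\sqrt\rho\,|\Tr P|}{\sqrt n}.
\]
Then $\bar V(P)$ is centered, $v_m(z)=V(2R_mzz^\top R_m)$ and $V_m=V(C_m)$. Also $V_m'=V(P_m')$, where $P_m'$ is supported on the pilots, has trace zero, and has norm $|C_m|$. The $2M$ matrices $V_m,V_m'$ are independent, and $\Cov V_m'=\tau_m\Gamma$. Finally, put
\[
A=\frac{ZZ^\top-\Tr(\Sigma_X)I}n,\qquad B=\frac{WW^\top-\Tr(\Sigma_Y)I}n.
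\]

\begin{lemma}[proved in the Appendix]\label{lmom}
For deterministic $P$, $a$ and $u$,
\begin{gather}
\|\Tr(PA)\|_4\le c|P|/n,\qquad \|\ip{Z_i}u\|_4\le c\ip u{\Sigma_Xu}^{1/2},\label{mA}\\
\|\ip{\bar V(P)}a\|_4\le c\,n^{-1/2}|P|\,\ip a{\Gamma a}^{1/2},\label{mB}
\end{gather}
and the analog of (\ref{mA}) holds for $B$ and $W$. If $P,P'$ are supported on disjoint sets of objects,
\begin{equation}\label{mC}
\|\ip{V(P)}{V(P')}\|_4\le c\,\nu(P)\nu(P'),\qquad \|\ip{\bar V(P)}{\bar V(P')}\|_4\le c|P||P'|/n.
\end{equation}
There are symmetric operators $\Gamma_1,\Gamma_2$ with $|\Gamma_1|=\rho$ such that, for symmetric $P$,
\begin{equation}\label{mD}
n\Cov V(P)=|P|^2(\Gamma+\Gamma_1)+\sum_i\frac{P_{ii}^2}{N_i}\Gamma_2,\qquad
\Cov(|Z_i|^2,|W_i|^2)=2\rho+\frac{\Tr\Gamma_2}{N_i}.
\end{equation}
These statements need only $\kappa$-regularity. Under {\rm(i)} or {\rm(ii)}, $\omega:=(|\Gamma_2|+|\Tr\Gamma_2|)\,n^{-1}\sum_i1/N_i\to0$.
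\end{lemma}

It suffices to prove (\ref{main}) along subsequences on which $n\rho\to\lambda\in[0,\infty]$ and, for each $k$, the $k$-th largest eigenvalue of $\Gamma$ converges to some $\gamma_k\ge0$. For a standard Gaussian matrix $g$, the law of $\ip g{\Gamma g}-\Tr\Gamma$ then converges, with all moments, to the law $\mathcal L$ of
\[
\sum_{k\ge1}\gamma_k(g_k^2-1)+\Bigl(2-2\sum_k\gamma_k^2\Bigr)^{1/2}g_0 .
\]
This law is centered, has variance $2$, is determined by its moments, and has an interval as support. We use the inequality of \citet{carbery}: a quadratic polynomial in Gaussian variables, of variance at least one, falls in an interval of length $\ell$ with probability at most $c\sqrt\ell$. The survival function $F$ of $\mathcal L$ therefore obeys
\begin{equation}\label{holder}
|F(s)-F(s')|\le c|s-s'|^{1/2},\qquad F(s)\le2/s^2\quad(s>0).
\end{equation}
The observed coefficient is put on this scale by
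\[
\tobs=\frac{N^2}n\Bigl({\tt CV}-\frac{\Tr K_X\Tr K_Y}{n-1}\Bigr).
\]

\begin{lemma}[proved in the Appendix]\label{lref}
{\rm(a)} $\prot=F(\tobs)+o_P(1)$. This needs only $\kappa$-regularity, and no condition on the sizes.

{\rm(b)} $\hat\sigma\to1$, and the law of $Q_0$ under $\PP_g$ converges weakly to $\mathcal L$, both in probability.
\end{lemma}

Put $\beta_m=|\E V_m|=\sqrt{\rho/n}\,\Tr C_m$ and $d_m=\beta_1+\dots+\beta_m$. Then $\max_m\beta_m\le2L/\sqrt n\to0$, and $d_M^2=n\rho(1+o(1))$ by (\ref{deficit}).

\begin{lemma}[proved in the Appendix]\label{lstat}
We have $\tobs-t_M=o_P(1+n\rho)$. For $n$ large and every deterministic $k\le M$,
\begin{equation}\label{maximal}
\bigl\|\max_{m\le k}|t_m-d_m^2|\bigr\|_2\le c(1+d_k).
\end{equation}
\end{lemma}

\subsection{Comparing the two $p$-values}
Let $m_0$ be the first $m$ with $m=M$ or $d_m^2\ge2J$. It is deterministic, and $d_{m_0}^2\le3J$ for large $n$. In the next lemma, the recursion (\ref{update}) is run without stopping.

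\begin{lemma}\label{ltrack}
$\max_{m\le m_0}|\pi_m-\E_gh(Q_m)|\to0$ in probability.
\end{lemma}
\begin{proof}
By lemma \ref{lref}, $\hat F$ converges uniformly in probability to $s\mapsto\E F(s-g_0/J)$. As $h$ is obtained from $b\circ\hat F$ by a Gaussian convolution of width $\hat\sigma/J$, it converges in probability, uniformly with three derivatives, to a deterministic $h_\infty$. These derivatives of $h_\infty$ are bounded by $c_J$.

All sums below run over $m\le m_0$, and the norms include the variables $g$. Put
\[
w_m=\ip{V_m}{a_m},\qquad w_m'=\ip{V_m'}{a_m},\qquad\nu_m=\sqrt{\tau_m}+\beta_m.
\]
Then $\sum\nu_m^2\le c_J$ and $\max\nu_m\to0$. Given $g$, we have $a_m=2V(P)$ with $P$ supported outside batch $m$, and $\nu(P)\le1+d_{m_0}+(\sum_{l=1}^Mg_l^2\tau_l)^{1/2}$. Hence (\ref{mC}) gives
\begin{equation}\label{small}
\|w_m\|_4+\|w_m'\|_4\le c_J\nu_m,\qquad\|\ip{v_m(z)}{a_m}\|_4\le c_JL/\sqrt n.
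\end{equation}
Since $|\clip(w)-w|\le|w|^4/\delta^3$, removing the clipping in (\ref{update}) causes a total error $O_P(ML^4/n^2)=o_P(1)$. The steps then become $\Lambda_mV_m$. On the other hand, (\ref{hybrid}) and Taylor's formula give
\[
\E_gh(Q_m)-\E_gh(Q_{m-1})=\Lambda_mV_m+\tfrac12\E_g\bigl[h_\infty''(Q_m^\circ)(w_m^2-w_m'^2)\bigr]+r_m .
\]
The remainder includes the replacement of $h''$ by $h_\infty''$, and by (\ref{small})
\[
\sum|r_m|=O_P\Bigl(\sum\nu_m^3\Bigr)+o_P(1)\,O_P\Bigl(\sum\nu_m^2\Bigr)=o_P(1).
\]
In view of (\ref{start}), it remains to control the partial sums of the second-order terms.

Fix a coordinate of $h_\infty$, and put $H_m=\E_g[h_\infty''(Q_m^\circ)\,a_m\otimes a_m]$. This operator depends only on $(V_l)_{l<m}$ and $(V_l')_{l>m}$. Twice the second-order term is the sum of
\[
\ip{V_m}{H_mV_m}-\Tr\bigl(H_m\E(V_m\otimes V_m)\bigr),\qquad
\tau_m\Tr(H_m\Gamma)-\ip{V_m'}{H_mV_m'},\qquad\Tr(H_m\Xi_m),
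\]
where $\Xi_m=\E(V_m\otimes V_m)-\tau_m\Gamma$. Given all pilots, the first terms are martingale differences for increasing $m$. Given all cores, the second are martingale differences for decreasing $m$. Both have $L^2$ norm at most $c_J\nu_m^2$. Since $\sum\nu_m^4\to0$, Doob's inequality makes all their partial sums uniformly $o_P(1)$.

For the third terms, (\ref{mB}) gives $\Cov a_m\le c\Gamma$, while $|\E a_m|\le2d_{m_0}$. Thus $|\E(a_m\otimes a_m)|\le c_J$, and
\[
\E|\Tr(H_m\Xi_m)|\le c_J\,\E\ip{a_m}{(\Xi_m^2)^{1/2}a_m}\le c_J|\Xi_m|.
\]
Finally $\tau_m\le\Tr C_m/n$, so $\rho\tau_m\le\beta_m/\sqrt n$. By (\ref{mD}),
\[
\sum|\Xi_m|\le\rho\sum\tau_m+\omega+\sum\beta_m^2\le d_{m_0}\bigl(n^{-1/2}+\max_m\beta_m\bigr)+\omega\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thmain}(b)]
Let $m_*$ be the first $m$ with $m=M$ or $t_m>J\hat\sigma$. The entries of $h$ are at least $2\delta$. By lemma \ref{ltrack}, with probability tending to one, no entry of $\pi_m$ falls below $\delta$ for $m\le m_0$. Hence
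\begin{equation}\label{output}
\pi=\E_gh(Q_{m_*})+o_P(1)\qquad\text{on }\{m_*\le m_0\}.
\end{equation}
If (\ref{pdef}) is drawn from the vector $b(u)$, its mean distance to $u$ is at most $c/\sqrt J$. Let ${\tt p}(s)$ be drawn from the vector $h(s)$. The convergence of $\hat F$ and (\ref{holder}) then give
\begin{equation}\label{draw}
\sup_s\ \E\bigl(|{\tt p}(s)-F(s)|\ \big|\ \text{data}\bigr)\le c/\sqrt J+o_P(1).
\end{equation}

Suppose first that $\lambda\le J/4$. Then $m_0=M$ for large $n$, and (\ref{maximal}) gives $\PP(m_*<M)\le c/J+o(1)$. On $\{m_*=M\}$ we have $\pi=h(t_M)+o_P(1)$. Lemmas \ref{lref} and \ref{lstat} give $\prot=F(t_M)+o_P(1)$, so (\ref{main}) follows from (\ref{draw}).

Suppose now that $J/4<\lambda\le\infty$. We show that both $p$-values are small. By (\ref{maximal}), $\PP(t_M<d_M^2/2)\le c/J$ for large $n$. Lemma \ref{lstat} then yields $\PP(\tobs<J/10)\le c/J+o(1)$, and so $\E\prot\le c/J+o(1)$ by (\ref{holder}). Next, the event
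\[
\mathcal E=\Bigl\{\max_{m\le m_0}|t_m-d_m^2|\le J/10,\quad|\hat\sigma-1|\le1/2\Bigr\}
\]
has probability at least $1-c/J-o(1)$. On $\mathcal E$ we have $m_*\le m_0$, since $m_0<M$ implies $t_{m_0}\ge1.9J>J\hat\sigma$. We also have $t_{m_*}\ge J/10$, by the stopping rule if $m_*<M$, and by $d_M^2>J/4$ otherwise. Given the data in $\mathcal E$, the variable $Q_{m_*}$ has mean $t_{m_*}$ and variance at most
\[
2\hat\sigma^2+4\sum_{l=1}^M\max_{m\le m_0}\ip{V_1+\dots+V_m}{V_l'}^2.
\]
Apply Doob's inequality given $V_l'$ and (\ref{mC}) to the centered parts of the $V_m$, and (\ref{mB}) to their means. The displayed quantity has expectation at most $c(1+d_{m_0}^2)\le cJ$. By Chebyshev's inequality, $\PP(\mathcal E,\ Q_{m_*}<J/20)\le c/J$. Now (\ref{output}), (\ref{draw}) and (\ref{holder}) give $\E\pJ\le c/\sqrt J+o(1)$, which proves (\ref{main}).
\end{proof}

\begin{proof}[Proof of corollary \ref{cor}]
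Let $\Delta(n,J,\kappa)$ be the supremum of $\E|\pJ-\prot|$ over the admissible laws. Theorem \ref{thmain} gives $\limsup_n\Delta\le c(\kappa)/\sqrt J$. Choose increasing integers $n_J$ such that $\Delta\le(c(\kappa)+1)/\sqrt J$ for all $n\ge n_J$ and all integers $\kappa\le J$. Setting $J_n=J$ for $n_J\le n<n_{J+1}$ proves the first limit.

For the second, we must show that $\prot$ has no asymptotic mass at $\alpha$. If $\lambda=\infty$, then $\prot\to0$. If $\lambda<\infty$, then $\prot=F(t_M)+o_P(1)$, and $F$ takes the value $\alpha$ at a single point. Replace the $V_m$ in $t_M$, one at a time, by independent Gaussian matrices with the same means and covariances. These also satisfy (\ref{mB}) and (\ref{mC}). The expectation of a function of $t_M$ with three bounded derivatives therefore changes by $O(\sum_m\nu_m^3)=o(1)$. The resulting quadratic polynomial has variance at least $2\sum_{l\ne m}\Tr(\Cov V_l\Cov V_m)$, which tends to $2$ by (\ref{mD}). By the Carbery--Wright inequality, no limit law of $t_M$ has an atom.
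\end{proof}

\subsection{Fixed dimension, revisited}\label{secflip}
In fixed dimension, one family of disjoint contrasts is enough, provided that it is chosen after looking at $Y$. A {\em system} is a possibly empty family of nonzero balanced contrasts $z_1,\dots,z_k$ with disjoint supports. Let $u_j$ be the unit vector along $(z_{ji}\sqrt{N_i})_i$. The $u_j$ are orthonormal and orthogonal to $e$. With $P=\sum_ju_ju_j^\top$, select by a fixed rule a system minimizing
\[
\ell=\Tr\bigl((K_0-P)K_Y\bigr)+\max_ju_j^\top K_Yu_j,
\]
the empty maximum being zero. Put $\tilde x_j=x(z_j)/(\sum_i|z_{ji}|N_i)^{1/2}$, and define $\tilde y_j$ likewise. For signs $\varepsilon_j$, let $S(\varepsilon)=\sum_j\varepsilon_j\tilde x_j\tilde y_j^\top$. With uniform signs and an independent uniform $U$, define
\[
\pflip=\PP_\varepsilon\{|S(\varepsilon)|>|S(\mathbf 1)|\}+U\,\PP_\varepsilon\{|S(\varepsilon)|=|S(\mathbf 1)|\}.
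\]
The system depends only on $Y$. By lemma \ref{lsym}, the conditional null law of $(\tilde x_j)$ is invariant under sign changes, so $\pflip$ is uniform under $H_0$. Taking $U=1$ gives a valid nonrandomized test, to which the proof below also applies.

\begin{lemma}\label{lsystem}
Under the Gaussian hypotheses of theorem \ref{thflip} and (\ref{flipcond}), the selected system has $N\ell=o_P(n)$.
\end{lemma}
\begin{proof}
It suffices to exhibit a good system, and we may take $\eta$ centered. Sort the objects into $d\le1+\log_2(\max N_i/\min N_i)$ strata of the form $H/2<N_i\le H$. In each, put $\hat y_i=\sqrt H\,y_i$, a Gaussian vector with covariance between $\Sigma_Y$ and $2\Sigma_Y$. Fix $\epsilon>0$, and consider the cubes of the grid $\epsilon\mathbb Z^q$ contained in the ball of radius $1/\epsilon$. They form $k_\epsilon$ opposite pairs, with centers $\pm c_1,\dots,\pm c_{k_\epsilon}$. A {\em cell} consists of the objects of one stratum whose $\hat y_i$ lies in one pair of cubes. Given the cells, the signs $s_i$ indicating the cube within the pair are independent and uniform.

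In a cell of $r$ objects, some value $v$ of $\sum s_iN_i$ has probability at least $1/(N+1)$, and so has $-v$. Let $D$ be the Hamming distance from $s$ to either level set. The bounded differences inequality \citep{mcdiarmid} gives $\PP(D=0)\le\exp(-2(\E D)^2/r)$, so $\E D\le\sqrt{r\log(N+1)/2}$. Let $s',s''$ be nearest points of the two level sets. Then $z=(s'+s'')/2$ is balanced. The nonzero contrasts so obtained form a system. Over all cells, the expected number of objects with $z_i\ne s_i$ is at most $\sqrt{2dk_\epsilon n\log(N+1)}$, which is $o(n)$ by (\ref{flipcond}).

Let $c_{j(i)}$ be the center attached to the cell of $i$, and zero if $i$ has no cell. The matrix with rows $z_i\sqrt{N_i/H}\,c_{j(i)}$ has its columns in the range of $P$. As $NK_Y=K_0WW^\top K_0$,
\[
N\Tr\bigl((K_0-P)K_Y\bigr)\le|(I-P)W|^2\le\sum_i|\hat y_i-z_ic_{j(i)}|^2 .
\]
Replacing $z_i$ by $s_i$ changes the last sum by $o_P(n)$. Its expectation is then at most $n$ times a quantity tending to zero with $\epsilon$. Moreover, $Nu_j^\top K_Yu_j$ is at most the sum of the $|\hat y_i|^2$ over all $\hat y_i$ in one pair of cubes. By Chebyshev's inequality, each of these $k_\epsilon$ sums is at most $O(\epsilon^q)n+o_P(n)$. Let $n\to\infty$, and then $\epsilon\to0$.
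\end{proof}

\begin{proof}[Proof of theorem \ref{thflip}]
Center and normalize the features as before, so that $S(\mathbf 1)=Z^\top PW$. Write $Z=W\Theta+E$, where $|\Theta|=O(\sqrt\rho)$, and $E$ is independent of $W$ with i.i.d.\ Gaussian rows of covariance $\Sigma_E\le\Sigma_X$. Given $W$, the vectors $e_j=E^\top u_j$ are i.i.d.\ with that same law. Lemma \ref{lsystem} gives
\[
|(K_0-P)W|^2=o_P(n),\qquad \frac1n\sum_j\tilde y_j\tilde y_j^\top\to\Sigma_Y,\qquad\sum_j|\tilde y_j|^4=o_P(n^2).
\]
Computing conditional second moments, we get
\[
S(\mathbf 1)=Z^\top K_0W+o_P(\sqrt n+n\sqrt\rho),\qquad
S(\varepsilon)=\sum_j\varepsilon_je_j\tilde y_j^\top+o_P(n\sqrt\rho),
\]
the second for uniform $\varepsilon$. Also $Z^\top K_0W=n\mu+O_P(\sqrt n)$ and $\tobs=|Z^\top K_0W|^2/n-\Tr\Gamma+o_P(1)$.

Argue along subsequences. If $n\rho\to\infty$, then $|S(\mathbf 1)|\sim n\sqrt\rho$ and $|S(\varepsilon)|=o_P(n\sqrt\rho)$, so $\pflip\to0$. Lemma \ref{lref}(a) gives $\prot\to0$ too. If $n\rho$ is bounded, then $\Sigma_E\to\Sigma_X$. The matrices $U_j=e_j\tilde y_j^\top/\sqrt n$ satisfy $\sum_j\E(|U_j|^4\mid W)\to0$. Hence $\sum_j|U_j|^4\to0$ and $\sum_jU_j\otimes U_j\to\Gamma$ in probability. By Lyapunov's theorem, the sign-flip law of $|S(\varepsilon)|^2/n-\Tr\Gamma$ converges to $\mathcal L$ in probability. Thus $\pflip=F(\tobs)+o_P(1)=\prot+o_P(1)$.
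\end{proof}

\section{Discussion and conclusion}
Unequal aggregates cannot be permuted, but groups of them with equal populations can. These exchanges generate all bounded statistics whose mean vanishes for every i.i.d.\ population with a density. When $\log N=o(n^{1/3})$, they are numerous enough to stand in for the orthogonal group. Invariant orthogonal integration thereby receives a nonparametric justification: under the hypotheses of theorem \ref{thmain}(b), it gives the large-sample form of an exact test. In particular, its level is asymptotically correct, uniformly over independent $\kappa$-regular features of any dimension. The example of section \ref{secrot} shows that some such regularity is needed for the rotation test, whereas the exact tests keep their size without it.

The results have limits. The comparison of powers is asymptotic, with no rate in $n$, and we have not studied the numerical cost of either construction. Theorem \ref{thclass} concerns tests of constant size, and does not exclude useful conservative tests for weights such as (\ref{bad}). Exchangeability of the individuals excludes random effects attached to the objects. Finally, the optimal range of $N$ is settled here only for fixed Gaussian marginals and comparable sizes. In arbitrary dimension, the range between $\log N=o(n^{1/3})$ and $\log N\asymp n$ remains open.

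\appendix
\section*{Proofs}

\begin{proof}[Proof of lemma \ref{lmom}]
Independent centered variables satisfy $\|\sum U_a\|_4^2\le\sqrt3\sum\|U_a\|_4^2$. Let $\bm\zeta$ stack the $N$ vectors $\zeta_a$. Taking $S$ of rank one in (\ref{reg}) gives $\|\ip u{\bm\zeta}\|_4\le c|u|$. Minkowski's inequality then gives $\||S\bm\zeta|\|_4\le c|S|$. Next, (\ref{reg}) holds for $\bm\zeta$ with a constant $c$. Indeed, the diagonal blocks contribute an independent sum. For the others, use
\begin{equation}\label{decouple}
\sum_{a\ne b}c_{ab}=4\,\E_{\mathcal S}\sum_{a\in\mathcal S,\,b\notin\mathcal S}c_{ab},
\end{equation}
where $\mathcal S$ is a uniform random subset, and apply the two preceding bounds to the two independent halves.

Let $\bar\zeta_i$ be the sum of the $\zeta_a$ in object $i$, divided by $\sqrt{N_i}$. The form $\sum_{ij}P_{ij}\bar\zeta_i^\top S\bar\zeta_j$ has a matrix of norm $|P||S|$ in $\bm\zeta$. Write $Z_i=\Psi_X\bar\zeta_i$ and $W_i=\Psi_Y\bar\zeta_i$. The choice $S=\Psi_X^\top\Psi_X$, of norm one, and the linear bound give (\ref{mA}). The choice $S=\Psi_X^\top a\Psi_Y$, of squared norm $\ip a{\Gamma a}$, gives (\ref{mB}).

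Expanding $a=\bar V(P')$ in an eigenbasis of $\Gamma$, and using (\ref{mB}) with Minkowski's inequality,
\begin{equation}\label{eig}
\|\ip a{\Gamma a}\|_2\le c\,\frac{|P'|^2}n\Tr\Gamma^2=c\,\frac{|P'|^2}n.
\end{equation}
Conditioning on $a$ gives the second bound in (\ref{mC}). The first follows by adding the means, since $\ip\mu{\Gamma\mu}\le\rho$.

Finally, (\ref{mD}) is the expansion of fourth moments in cumulants. The operator $\Gamma_1$ is $a\mapsto\mu a^\top\mu$, with norm and trace $\rho$. The operator $\Gamma_2=\Cov(\xi\eta^\top)-\Gamma-\Gamma_1$ collects the fourth cumulants, which are divided by $N_i$ in object $i$. It vanishes under (i). In general, (\ref{reg}) gives $0\le\Cov(\xi\eta^\top)\le c\Gamma$ and $|\Cov(|\xi|^2,|\eta|^2)|\le c$. So $|\Gamma_2|+|\Tr\Gamma_2|\le c$, and $\omega\to0$ under (ii).
\end{proof}

The proof of lemma \ref{lref} uses the following fact, in the spirit of \citet{kg}.

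\begin{lemma}\label{lgram}
Consider a triangular array of independent centered vectors $U_m$ with covariances $\tau_m\Sigma$, where $|\Sigma|=1$, $\sum\tau_m\to1$ and $\max\tau_m\to0$. Assume $\|\ip{U_m}a\|_4\le c\|\ip{U_m}a\|_2$ for all $a$. Let $G$ be their Gram matrix with the diagonal set to zero. Then $\Tr G^k-\Tr\Sigma^k\to0$ in probability for each $k\ge2$.
\end{lemma}
\begin{proof}
As in (\ref{eig}), $\|G_{lm}\|_4\le c\sqrt{\tau_l\tau_m}$. The mean of $\Tr G^2$ is $\sum_{l\ne m}\tau_l\tau_m\to1$. Only pairs sharing an index contribute to its variance, which is thus at most $c\max\tau_m$.

For $k\ge3$, fix $r$, and split $\Sigma=\Sigma'+\Sigma''$ and $G=G'+G''$ by projecting on the top $r$ eigenvectors of $\Sigma$ and on their complement. The top projections $U_m'$ satisfy $\sum_m\E|U_m'|^4\to0$. Hence their deleted diagonal is negligible, and $|\sum_mU_m'\otimes U_m'-\Sigma'|\to0$ in probability. Therefore $\Tr G'^k-\Tr\Sigma'^k\to0$.

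The eigenvalues of $\Sigma''$ are at most $r^{-1/2}$, so $\Tr\Sigma''^k\le r^{-1/2}$. In $\E\Tr G''^4$, cycles with four distinct indices contribute at most $(1+o(1))\Tr\Sigma''^4\le1/r+o(1)$. The other cycles contribute at most $c\max\tau_m$, by H\"older's inequality. Since $\E|G''|^2\le1+o(1)$, the Schatten $k$-norm of $G''$ tends to zero in probability as $n\to\infty$ and then $r\to\infty$. H\"older's inequality for traces concludes the proof.
\end{proof}

\begin{proof}[Proof of lemma \ref{lref}]
(b) Apply lemma \ref{lgram} to the $V_m'$. We have $\hat\sigma^2=\Tr G^2$, and the cumulants of $Q_0$ under $\PP_g$ are $2^{k-1}(k-1)!\Tr G^k$. They converge in probability to those of $\mathcal L$.

(a) Put $A^\circ=K_0AK_0-\Tr(K_0A)K_0/(n-1)$, and define $B^\circ$ likewise. Since $NK_X=K_0ZZ^\top K_0$, we have $\tobs=n\Tr(A^\circ B^\circ)$, and $\prot$ is the Haar probability that $t(T)=n\Tr(TA^\circ T^\top B^\circ)$ is at least $\tobs$. By (\ref{mA}), each of $\sum_iA_{ii}^2$, $|Ae|^2$ and $(\Tr K_0A)^2$ has mean at most $c/n$. So $A^\circ$ is within $o_P(1)$, in Frobenius norm, of the Gram matrix of the $Z_i/\sqrt n$ with its diagonal deleted. Lemma \ref{lgram} gives $\Tr(A^\circ)^k=\Tr\Sigma_X^k+o_P(1)$ for $k\ge2$, while $\Tr A^\circ=0$. The same holds for $B^\circ$.

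The Weingarten formula \citep{collins,bavaud} states that
\[
\E_T\,t(T)^k=\sum_{\sigma,\sigma'}n^k\,{\rm Wg}(\sigma,\sigma')\Tr_\sigma(A^\circ)\Tr_{\sigma'}(B^\circ).
\]
Here $\sigma,\sigma'$ are pairings of $2k$ points, and $\Tr_\sigma(A)=\prod_j\Tr A^{l_j}$, where the $2l_j$ are the block sizes of $\sigma\vee(12|34|\cdots)$. For large $n$, the matrix ${\rm Wg}$ is the inverse of the matrix with entries $(n-1)^{\#(\sigma\vee\sigma')}$, where $\#$ counts blocks. Thus $n^k{\rm Wg}$ tends to the identity. Up to $o_P(1)$, the moment is the sum of $\Tr_\sigma(\Gamma)$ over pairings with no $l_j=1$. By Isserlis' formula, this sum is the $k$-th moment of $\ip g{\Gamma g}-\Tr\Gamma$. The Haar law of $t(T)$ therefore converges to $\mathcal L$ in probability. As $F$ is continuous, the survival functions converge uniformly.
\end{proof}

\begin{proof}[Proof of lemma \ref{lstat}]
Expanding $K_0=I-ee^\top$ and using (\ref{mA}),
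\[
\tobs=n\Tr(AB)-2n\ip{Ae}{Be}+O_P(1/n).
\]
Put $e^{(m)}=(I-I_m)e$. In the terms of $n\sum_i(Ae)_i(Be)_i$ with $i$ in batch $m$, replace $e$ by $e^{(m)}$. By (\ref{mA}), the total change has $L^1$ norm at most $(cL/n)\sum_m|I_me|\le cL\sqrt M/n\to0$. The new sum equals
\[
\sum_m\ip{V(I_m)}{V(e^{(m)}e^{(m)\top})}.
\]
By (\ref{mC}), its $L^1$ norm is at most $cM(\sqrt L+L\sqrt\rho)/n\le c(L^{-1/2}+\sqrt\rho)=o(1+n\rho)$.

In $n\Tr(AB)=n\sum_{ij}A_{ij}B_{ij}$, the pairs $(i,j)$ within one batch, diagonal included, form $M$ independent sums. Each has $L^2$ norm at most $cL^2/n$, so their total has variance at most $cL^3/n\to0$. Each off-diagonal term has mean $\rho/n$. With (\ref{mD}), the total mean is at most $cL\rho+\omega=o(1+n\rho)$ in absolute value.

The pairs in different batches contribute $\sum_{l\ne m}\ip{V(I_l)}{V(I_m)}$. This differs from $t_M$ by
\[
\sum_{l\ne m}\ip{V(I_l-C_l)}{V(I_m+C_m)}.
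\]
By (\ref{decouple}) and (\ref{mC}), the last sum has $L^1$ norm at most $c\,\nu(I-C)\nu(I+C)$, which is $o(1+n\rho)$ by (\ref{deficit}). This proves the first claim.

For the second, let $\bar V_l=\bar V(C_l)$, and $\hat\mu=\mu/|\mu|$, or $\hat\mu=0$ if $\mu=0$. Then
\[
t_m-d_m^2=\sum_{\substack{j,l\le m\\ j\ne l}}\ip{\bar V_j}{\bar V_l}+2d_m\sum_{l\le m}\ip{\bar V_l}{\hat\mu}-2\sum_{l\le m}\beta_l\ip{\bar V_l}{\hat\mu}-\sum_{l\le m}\beta_l^2.
\]
For large $n$ all $\beta_l\le1$. The first three sums are then martingales in $m$ with variances at most $c$, by (\ref{mB}) and (\ref{mC}), and the last is at most $d_m$. Doob's inequality gives (\ref{maximal}).
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bavaud(2013)]{bavaud13} Bavaud, F. (2013). Testing spatial autocorrelation in weighted networks: the modes permutation test. {\em J. Geogr. Syst.} 15, 233--247.
\bibitem[Bavaud(2022)]{bavaud} Bavaud, F. (2022). Exact first moments of the RV coefficient by invariant orthogonal integration. arXiv:2210.00639.
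\bibitem[Canay et al.(2017)]{canay} Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. {\em Econometrica} 85, 1013--1030.
\bibitem[Carbery and Wright(2001)]{carbery} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\em Math. Res. Lett.} 8, 233--248.
\bibitem[Collins and \'Sniady(2006)]{collins} Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. {\em Comm. Math. Phys.} 264, 773--795.
\bibitem[Dutz and Zhang(2025)]{dutz} Dutz, D. and Zhang, X. (2025). Limitations of randomization tests in finite samples. arXiv:2512.07099.
\bibitem[Escoufier(1973)]{escoufier} Escoufier, Y. (1973). Le traitement des variables vectorielles. {\em Biometrics} 29, 751--760.
\bibitem[Hoeffding(1977)]{hoeffding} Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. {\em Ann. Statist.} 5, 278--291.
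\bibitem[Impagliazzo et al.(2014)]{imr} Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. {\em SIAM J. Discrete Math.} 28, 173--176.
\bibitem[Josse et al.(2008)]{josse} Josse, J., Pag\`es, J. and Husson, F. (2008). Testing the significance of the RV coefficient. {\em Comput. Statist. Data Anal.} 53, 82--91.
\bibitem[Kazi-Aoual et al.(1995)]{kazi} Kazi-Aoual, F., Hitier, S., Sabatier, R. and Lebreton, J.-D. (1995). Refined approximations to permutation tests for multivariate inference. {\em Comput. Statist. Data Anal.} 20, 643--656.
\bibitem[Koltchinskii and Gin\'e(2000)]{kg} Koltchinskii, V. and Gin\'e, E. (2000). Random matrix approximation of spectra of integral operators. {\em Bernoulli} 6, 113--167.
\bibitem[Koning and van Meer(2025)]{koning} Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
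\bibitem[Langsrud(2005)]{langsrud} Langsrud, \O. (2005). Rotation tests. {\em Stat. Comput.} 15, 53--60.
\bibitem[Lehmann and Stein(1949)]{lehmann} Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. {\em Ann. Math. Statist.} 20, 28--45.
\bibitem[Lei and Bickel(2021)]{lei} Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. {\em Biometrika} 108, 397--412.
\bibitem[Martinez-Taboada and Ramdas(2026)]{martinez} Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\bibitem[McDiarmid(1989)]{mcdiarmid} McDiarmid, C. (1989). On the method of bounded differences. In {\em Surveys in Combinatorics}, 148--188. Cambridge University Press.
\bibitem[Robert and Escoufier(1976)]{robert} Robert, P. and Escoufier, Y. (1976). A unifying tool for linear multivariate statistical methods: the RV-coefficient. {\em Appl. Statist.} 25, 257--265.
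\bibitem[Shafer and Vovk(2001)]{shafer} Shafer, G. and Vovk, V. (2001). {\em Probability and Finance: It's Only a Game!} Wiley.
\end{thebibliography}

\end{document}
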